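\documentclass[aps,prl,reprint,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\w}{\mathbf{w}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\Co}{\mathcal{C}}
\newcommand{\En}{\mathcal{E}}

\begin{document}

\title{Exact rank collapse and the geometry of energy landscapes of deep ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Spin glass models suggest that depth simplifies the loss landscape of a neural network, but they rest on assumptions that real networks violate. We study the landscape itself, for fully connected ReLU networks without hidden biases, under weight decay or a spherical constraint. Consider a critical point whose output has normalised correlation $\varepsilon>0$ with the gradient of the loss. For arbitrary data, widths and locally Lipschitz loss, we prove that every hidden layer from $2\log_2(1/\varepsilon)+3$ onwards has rank \emph{exactly} one and acts linearly. The bound is sharp up to the additive constant. For the correlation loss that underlies the spin glass models, it follows that beyond this depth the critical points and local minima of correlation at least $\varepsilon$ compute a fixed set of functions. Up to flat directions they cluster in weight space, and their Hessian in the collapsed layers is explicit. Depth can create new local minima, but only with exponentially small correlation. We construct such minima with three data points.
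\end{abstract}

\maketitle

Fitting a nonlinear model means descending an energy landscape, and the outcome depends on the critical points met on the way. For neural networks, a basic question is what happens to those points when layers are added.

An influential approach replaces a network of depth $H$ by the spherical $H$-spin glass \cite{chor,abc}. Within this model, Becker, Zhang and Lee \cite{bzl} found three effects of large depth at a fixed number of parameters: critical points become fewer, minima move closer together, and the competition between the energy and the width of a minimum weakens. The replacement treats activations as independent of the inputs and the weights, and its authors have posed the removal of such assumptions as an open problem \cite{open}. Sharp descriptions of the minima of actual rectifier networks mostly concern one hidden layer and Gaussian data, see e.g.\ \cite{huang}.

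A separate literature shows that depth favours weight matrices of low rank. Exact rank one is known for linear networks \cite{ji}, for final layers that are assumed to be linear or to have stable activations \cite{le}, and for special data such as whitened inputs \cite{ergen}. For general data the results we know of are approximate. Some layer is close to rank one when the product of the Frobenius norms is bounded and the output is not small \cite{grs}, and the layers of minimum norm solutions are close to low rank on average \cite{timor,jacot}. The closest work concerns the correlation between output and labels on a sphere of weights, which also governs training from small initialisation. Kumar and Haupt \cite{kumar} observed rank one critical points numerically and characterised the critical points of that form. Bantzis, Simon and Jacot \cite{bantzis} proved that at the global optimum the second singular value of layer $\ell$ is $O(\ell^{-1/4})$ times the first, and showed that the first layer need not have rank one.

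In this Letter, we show that the collapse is exact, is complete after logarithmically many layers, and holds at every critical point, including saddles, whose correlation exceeds an exponentially small threshold. We then use this structure to test the three predictions of \cite{bzl} on the network itself.

We consider a network with weights $\w=(W_1,\dots,W_H)$, $W_k\in\mathbb R^{n_k\times n_{k-1}}$. It maps an input $h_0=x$ to
\begin{equation}
h_k=\theta(W_kh_{k-1})\quad(k<H),\qquad f(x)=W_Hh_{H-1},
\end{equation}
where $\theta(t)=\max(t,0)$ acts entrywise. As in \cite{bzl}, there are no biases. All norms are Euclidean, or Frobenius for matrices. The loss $\Lo$ is any locally Lipschitz function of the outputs on data $x_1,\dots,x_M$. A bias in the first layer can be absorbed into the data, and an offset or a rectifier at the output into $\Lo$.

Minima often lie on kinks, so we need a broad notion of critical point. A \emph{backward pass} for an input $x$ with seed $r\in\mathbb R^{n_H}$ is
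\begin{equation}
\delta_H=r,\qquad \delta_k=D_kW_{k+1}^T\delta_{k+1}.
\end{equation}
The gate matrix $D_k$ is diagonal. Its $i$-th entry is $1$ if $(W_kh_{k-1})_i>0$, is $0$ if $(W_kh_{k-1})_i<0$, and is any number in $[0,1]$ otherwise. We call $\w$ \emph{critical} with multiplier $\lambda$ if $\lambda\w$ is a convex combination of tuples $(\sum_\mu\delta_k^\mu(h^\mu_{k-1})^T)_{k\le H}$, each produced by backward passes with seeds $(r_\mu)_\mu\in-\partial\Lo$. By the chain rule for generalised gradients (\cite[Theorem 2.6.6]{clarke}, see also \cite{bolte}), this includes every Clarke critical point, and so every local minimum, of $\Lo+\lambda\|\w\|^2/2$ or of $\Lo$ on a sphere centred at the origin. We absorb the convex weights into the seeds and list each data point as often as needed. Then
\begin{equation}
\lambda W_k=\sum_\nu\delta_k^\nu\,(h_{k-1}^\nu)^T,\qquad 1\le k\le H.
\label{crit}
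\end{equation}
Let $R$ be any positive upper bound on $\sum_\nu\|r^\nu\|\|x^\nu\|$. For instance, $R=1$ works if $\|x_\mu\|\le1$ and $\Lo$ is an average of $1$-Lipschitz losses. When no layer vanishes, the \emph{normalised correlation} is
\begin{equation}
\varepsilon=\frac{\left|\sum_\nu r^\nu\cdot f(x^\nu)\right|}{R\prod_k\|W_k\|}\in[0,1].
\label{eps}
\end{equation}

\emph{Structure of critical points}: Our main result bounds the number of layers that a critical point can use.

\textbf{Theorem 1.} \emph{Let $\w$ be critical with normalised correlation $\varepsilon>0$, and let $\ell$ be an integer with
\begin{equation}
3+2\log_2(1/\varepsilon)\le\ell<H.
\label{ell}
\end{equation}
Then there are $\rho>0$ and unit vectors $u_{\ell-1},\dots,u_H$, all but the last entrywise nonnegative, such that}
\begin{equation}
W_k=\rho\,u_ku_{k-1}^T,\qquad \ell\le k\le H.
\label{wire}
\end{equation}

We call the layers \eqref{wire} a \emph{wire}. On every input, in the data set or not, a wire only rescales and transmits the number $u_{\ell-1}\cdot h_{\ell-1}\ge0$. Its rectifiers act as the identity.

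\emph{Proof}: We show that the features approach a single ray, that this forces all weights two layers later to be positive, and that positivity forces rank one.

(i) \emph{Normalisation.} Equation \eqref{crit} gives $\lambda\|W_H\|^2=\sum_\nu r^\nu\cdot f(x^\nu)$, so $\lambda\ne0$. For $k<H$, let $u_{k,i}$ be the norm of row $i$ of $W_k$. Since $D_kW_kh_{k-1}=h_k$,
\[
\lambda u_{k,i}^2=\sum_\nu(W_{k+1}^T\delta_{k+1}^\nu)_i\,h_{k,i}^\nu .
\]
By \eqref{crit} for $k+1$, the right side is $\lambda$ times the squared norm of column $i$ of $W_{k+1}$. Thus this column also has norm $u_{k,i}$, which is the usual balance of incoming and outgoing weights \cite{du}. In particular all layers have the same norm $\rho$, and
\begin{equation}
\varepsilon=|\lambda|\rho^{2-H}/R.
\label{epsrho}
\end{equation}

Divide the layers by $\rho$ and the seeds by $R\operatorname{sign}\lambda$. Drop zero inputs, and move the length of every other input into its seed. We may then assume
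\[
\|W_k\|=\|x^\nu\|=1,\qquad\sum_\nu\|r^\nu\|\le1,\qquad\lambda=\varepsilon .
\]
Now $u_k=(u_{k,i})_i$ is a unit vector, and $\|\delta_k^\nu\|\le\|r^\nu\|$.

Call a hidden neuron \emph{live} if $u_{k,i}>0$. The other neurons have no incoming or outgoing weights. Let $\omega$ be the row of a live neuron divided by its norm, and put $s^\nu=\delta_{k,i}^\nu/u_{k,i}$. Balance gives $|s^\nu|\le\|r^\nu\|$, so
\begin{equation}
\varepsilon\omega=\sum_\nu s^\nu h_{k-1}^\nu,\qquad\sum_\nu|s^\nu|\le1.
\label{neuron}
\end{equation}
Moreover $s^\nu=0$ whenever $\omega\cdot h^\nu_{k-1}<0$. Taking the scalar product with $\omega$ yields
\begin{equation}
\max_\nu\ \omega\cdot h_{k-1}^\nu\ge\varepsilon.
\label{fire}
\end{equation}
These two bounds do not deteriorate when $u_{k,i}$ is small, which is what will make the collapse exact.

(ii) \emph{Each layer halves areas.} Let $A(a,b)$ be the area of the parallelogram spanned by $a$ and $b$. We claim that for every matrix $W$,
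\begin{equation}
A(\theta(Wa),\theta(Wb))\le\tfrac12\|W\|^2A(a,b)\quad\text{if }a\cdot b\ge0.
\label{area}
\end{equation}
If $a,b$ lie on a common ray, both sides vanish. Otherwise we replace each row $\omega$ of $W$ by a row $\tilde\omega$ such that $\tilde\omega\cdot a=\theta(\omega\cdot a)$, $\tilde\omega\cdot b=\theta(\omega\cdot b)$ and $\|\tilde\omega\|\le\|\omega\|$. We can take $\tilde\omega=\omega$ or $\tilde\omega=0$ unless the signs are opposite, say $\omega\cdot a>0>\omega\cdot b$. In that case let $a^\perp=a-(a\cdot b)b/\|b\|^2$ and $\tilde\omega=(\omega\cdot a)a^\perp/\|a^\perp\|^2$. The norm bound holds because $\omega\cdot a\le\omega\cdot a^\perp$. So on the pair $a,b$ the layer agrees with a linear map of norm at most $\|W\|$. A linear map multiplies areas by at most the product of its two largest singular values, and \eqref{area} follows.

Two unit inputs may instead have $a\cdot b<0$. For a row $\omega$ of $W_1$, put $\alpha=\theta(\omega\cdot a)$ and $\beta=\theta(\omega\cdot b)$. Then
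\[
\alpha^2+\beta^2=\omega\cdot(\alpha a+\beta b)\le\|\omega\|(\alpha^2+\beta^2)^{1/2}.
\]
Summing over rows gives $\|\theta(W_1a)\|^2+\|\theta(W_1b)\|^2\le1$, so the area after the first layer is again at most $1/2$. All later features are nonnegative. Hence $A(h_k^\nu,h_k^{\nu'})\le2^{-k}$ for all $\nu,\nu'$ and $1\le k<H$.

Since $\varepsilon=\sum_\nu r^\nu\cdot f(x^\nu)$, some feature in layer $k$ has norm at least $\varepsilon$. Let $v$ be its direction. Every feature in that layer is within $2^{-k}/\varepsilon$ of the line through $v$. By \eqref{ell}, for each $\ell-2\le k<H$ we can therefore write
\begin{equation}
h_k^\nu=z^\nu v+t^\nu,\quad z^\nu\ge0,\quad t^\nu\perp v,\quad\|t^\nu\|\le\varepsilon/2.
\label{ray}
\end{equation}

(iii) \emph{The weights are positive.} Fix $\ell\le k<H$ and use \eqref{ray} in layer $k-2$. Write the normalised row of a live neuron $i$ in layer $k-1$ as $c_iv+\xi_i$ with $\xi_i\perp v$. By \eqref{neuron}, $\|\xi_i\|\le1/2$. Hence $\sqrt3/2\le|c_i|\le1$ and $|\xi_i\cdot t^\nu|\le\varepsilon/4$. A negative $c_i$ would contradict \eqref{fire}. Thus $c_i>0$ and
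\begin{equation}
h_{k-1,i}^\nu=u_{k-1,i}\,(c_iz^\nu+e_i^\nu),\qquad|e_i^\nu|\le\varepsilon/4.
\label{entry}
\end{equation}
Now let $\omega$ be the normalised row of a live neuron in layer $k$. Inserting \eqref{entry} into \eqref{neuron} gives
\[
\omega_i=u_{k-1,i}\,(c_iZ+\eta_i),\qquad|\eta_i|\le1/4,
\]
where $Z=\varepsilon^{-1}\sum_\nu s^\nu z^\nu$ does not depend on $i$. Since $\omega$ and $u_{k-1}$ are unit vectors, $|Z|\ge3/4$. Therefore $|c_iZ|\ge3\sqrt3/8>|\eta_i|$, and every live entry of $\omega$ has the sign of $Z$. By \eqref{fire} this sign is positive. So $W_k$ is strictly positive between live neurons.

(iv) \emph{The rank is one.} Keep $\ell\le k<H$. By (iii), $h_k^\nu=W_kh_{k-1}^\nu$. If $h_{k-1}^\nu\ne0$, every live gate in layer $k$ equals one, so $\delta_k^\nu=W_{k+1}^T\delta_{k+1}^\nu$. With $G=\sum_\nu\delta_{k+1}^\nu(h_{k-1}^\nu)^T$, Equation \eqref{crit} becomes
\[
\varepsilon W_k=W_{k+1}^TG,\qquad\varepsilon W_{k+1}=GW_k^T .
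\]
Thus $W_kG^TG=\varepsilon^2W_k$. By \eqref{ray} in layer $k-1$, the matrix $G$ is within $\varepsilon/2$ of a matrix of rank at most one. Its second singular value is then at most $\varepsilon/2$, so the $\varepsilon^2$-eigenspace of $G^TG$ is a line. All rows of $W_k$ lie on this line.

A nonnegative rank one matrix of unit norm, with row norms $u_k$ and column norms $u_{k-1}$, equals $u_ku_{k-1}^T$. For $k=H-1$, the identity $\varepsilon W_H=GW_{H-1}^T$ gives $W_H=u_Hu_{H-1}^T$ for some unit vector $u_H$. \hfill$\square$

The constant $3$ in \eqref{ell} cannot be replaced by $-1$. Take the two coordinate vectors of $\mathbb R^2$ as inputs, with seeds $1/2$. Let $W_k=I/\sqrt2$ for $k<H$ and $W_H=(1,1)/\sqrt2$, with gate $0$ on the kinks. Then \eqref{crit} holds with $\lambda=\varepsilon=2^{-H/2}$, and layer $H-1=2\log_2(1/\varepsilon)-1$ has rank two.

For training with weight decay, Theorem 1 takes the following form.

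\textbf{Corollary.} \emph{Let $\Lo\ge0$, $\lambda>0$ and $J=\Lo+\lambda\|\w\|^2/2$. Suppose that some weights with $\prod_k\|W_k\|\le B$, where $B\ge1$, have zero loss. Then every nonzero critical point of $J$ with $J\le c\inf J$, where $c\ge1$, satisfies \eqref{wire} for each integer $\ell<H$ with}
\[
\ell\ge3+2\log_2(RB/\lambda)+H\log_2c.
\]

\emph{Proof}: Rescaling the zero-loss layers to equal norms shows that $\inf J\le\lambda HB^{2/H}/2$. Hence $\rho^2\le cB^{2/H}$, and \eqref{epsrho} gives $\varepsilon\ge\lambda/(RBc^{H/2})$. \hfill$\square$

If a shallow network with nonnegative scalar output fits the data, it can be prolonged by a wire, so $B$ does not depend on $H$. Suppose also that $R$ is bounded and $\lambda$ is an inverse power of $H$. Then all but $O(\log H)$ layers of every nonzero global minimiser have rank one. So does a positive fraction of the layers of every nonzero critical point within a fixed factor $c<2$ of the optimum.

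\emph{Number of critical points}: We now turn to the loss of \cite{bzl}. The output is scalar and the targets are $\zeta y_\mu$, where $y_\mu=\pm1$ and $\zeta$ bounds the output. The mean absolute error is then
\begin{equation}
\Lo=\zeta-\Co,\qquad\Co(\w)=\frac1M\sum_\mu y_\mu f(x_\mu).
\label{loss}
\end{equation}
The labels may be random, as in \cite{bzl}, or arbitrary. From now on we use \eqref{loss}, with $\|x_\mu\|\le1$ and all hidden layers of width $n$. We work on the sphere $\|\w\|^2=H$, so that one neuron followed by a wire has the same output at every depth. By step (i), a critical point with $\Co=E>0$ has layers of unit norm. Its multiplier and its normalised correlation, with $R=1$, both equal $E$.

Fix $\varepsilon\in(0,1]$ and put $\ell=3+\lceil2\log_2(1/\varepsilon)\rceil$. Let $\operatorname{Crt}_{H,n}$ be the set of functions $f$ computed by critical points with $\Co\ge\varepsilon$, and $\operatorname{Min}_{H,n}$ the subset computed by local minima of $\Lo$.

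\textbf{Theorem 2.} \emph{For all $H>\ell$,
\[
\operatorname{Crt}_{H,n}=\operatorname{Crt}_{\ell+1,n},\qquad\operatorname{Min}_{H,n}=\operatorname{Min}_{\ell+1,n}.
\]
Moreover, $\operatorname{Crt}_{H,n'}\subset\operatorname{Crt}_{H,n}$ for $n'\le n$.}

\emph{Proof}: A critical point with $\Co=E\ge\varepsilon$ ends in a wire. Keep $W_1,\dots,W_{\ell-1}$, $u_{\ell-1}$ and the sign $u_H$, and replace $u_\ell,\dots,u_{H-1}$ by any nonempty list of nonnegative unit vectors. We call this \emph{rewiring}. It preserves $f$, and we claim that it preserves \eqref{crit}.

The wire enters the equations for $k<\ell$ only through the numbers $\gamma^\nu=\prod_{k=\ell}^{H-1}u_k\cdot D_k^\nu u_k\in[0,1]$. If $h_{\ell-1}^\nu\ne0$, then $\gamma^\nu=1$ for every wire. Otherwise all gates in the wire are free, and we reproduce $\gamma^\nu$ by taking $D_\ell^\nu=\gamma^\nu I$ and later gates equal to $I$. The equation for $k=\ell$ is equivalent to $u_H\sum_\nu r^\nu h^\nu_{\ell-1}=Eu_{\ell-1}$. This does not involve the replaced vectors, and it implies the equations for $k>\ell$. The first identity follows. The inclusion follows by adding neurons with zero weights.

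For minima, put $\En=\Co/\prod_k\|W_k\|$, which is invariant under positive rescaling of each layer. On the sphere $\prod_k\|W_k\|\le1$. So a point with unit layers and $\Co>0$ is a local minimum of $\Lo$ exactly when it is a local maximum of $\En$.

A small rewiring of a local minimum is again a local minimum, so we may take $u_\ell,\dots,u_{H-1}$ strictly positive. Near such a wire, $f=Vh_\ell$ with $V=W_H\cdots W_{\ell+1}$, and $\|V\|\le\prod_{k>\ell}\|W_k\|$. Every nearby $V$ is attained with equality by changing $W_{\ell+1}$ alone. Hence $\w$ is a local maximum of $\En$ if and only if $(W_1,\dots,W_\ell,u_Hu_\ell^T)$ is one at depth $\ell+1$. This criterion does not involve the length of the wire. \hfill$\square$

Adding layers at a fixed number of parameters lowers the width. Once $H>\ell$, it can therefore only remove functions from $\operatorname{Crt}_{H,n}$. In this sense the first prediction of \cite{bzl} holds, although the effect is due entirely to the loss of width.

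The ground state also saturates exactly. Since $t=\theta(t)-\theta(-t)$, a single neuron attains $\Co\ge\varepsilon_0=\|\sum_\mu y_\mu x_\mu\|/2M$. If $\varepsilon_0>0$, the maximum of $\Co$ at width $n$ is thus the same for all $H>3+\lceil2\log_2(1/\varepsilon_0)\rceil$. For unit inputs and independent uniform labels, $\mathbb E\,\varepsilon_0^2=1/4M$, which corresponds to a depth of about $\log_2M$.

At exponentially small correlation the prediction fails, and the scale $2^{-\ell/2}$ in Theorem 1 is attained by local minima.

\textbf{Theorem 3.} \emph{Take $x_1=(1,0)$, $x_2=(0,1)$ and $x_3=(\sqrt3/2,1/2)$, with labels $-1,-1,+1$. For every $n\ge2$ and $1\le j\le H-2$, the loss \eqref{loss} has a local minimum at which $W_1,\dots,W_j$ have rank two and}
\[
\Co=\frac{2^{(1-j)/2}}{6\sqrt3}.
\]

\emph{Proof}: Split the $n$ neurons into two nonempty groups, and let $U$ be the $n\times2$ matrix of their normalised indicator vectors. Put $U_0=I_2$ and $U_k=U$ for $k\ge1$. Let $u$ be a strictly positive unit vector. The reference network has $W_k=U_kU_{k-1}^T$ for $k<j$,
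\begin{gather*}
W_j=U\begin{pmatrix}1&0\\1/\sqrt2&-\sqrt{3/2}\end{pmatrix}U_{j-1}^T,\\
W_{j+1}=u\,(1,-\sqrt2)\,U^T,
\end{gather*}
$W_k=uu^T$ for $j+1<k<H$, and $W_H=u^T$. Its outputs are $0,0,\sqrt3/2$, and $\prod_k\|W_k\|=3\cdot2^{(j-1)/2}$. So $\En$ has the stated value, and it remains to show that this is a local maximum of $\En$.

Consider nearby weights. The output is a positive combination, with coefficient vector $W_H\cdots W_{j+2}$, of the neurons in layer $j+1$. Let $g=\theta(\omega\cdot h_j)$ be one of these neurons, with values $g_1,g_2,g_3$ on the data. By the Cauchy--Schwarz inequality it suffices to prove
\begin{equation}
g_3-g_1-g_2\le\frac{2^{(1-j)/2}}{\sqrt{12}}\,\|\omega\|\prod_{k\le j}\|W_k\|.
\label{goal}
\end{equation}
Let $a$ and $b$ be the sums of the rows of $W_j$, weighted by $|\omega_i|$, over the first and the second group. Then $\|a\|+\|b\|\le\|\omega\|\|W_j\|$. Let $p,q,m$ be the features of $x_1,x_2,x_3$ in layer $j-1$. In layer $j$, both groups are active on $p$, the second is inactive on $q$, and the first is active on $m$. As $\theta$ is subadditive, for any $\kappa\in[0,1]$,
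\begin{gather*}
g_1=\theta((a-b)\cdot p),\qquad g_2\ge\theta(a\cdot q),\\
g_3\le(a-\kappa b)\cdot m .
\end{gather*}

Put $\alpha=\sqrt3/2$, $\beta=1/2$ and $\tilde m=\alpha p+\beta q$. Let $cq$ be the projection of $\tilde m$ onto $\mathbb Rq$, and $c'\tilde m$ that of $\alpha p$ onto $\mathbb R\tilde m$. Put $X=\|\tilde m-cq\|$, $Y=\|\alpha p-c'\tilde m\|$ and $\tau=Y/X$. At the reference network, $c=\tau=1/2$ and $c'=3/4$. Since $c,\alpha,\beta\in[0,1]$,
\begin{align*}
a\cdot\tilde m&\le\|a\|X+g_2,\\
(a-c'b)\cdot\tilde m&\le\|b\|Y+g_1+g_2.
\end{align*}
Average these with weights $\tau/(1+\tau)$ and $1/(1+\tau)$. With $\kappa=c'/(1+\tau)$ and $\xi=a-\kappa b$, we obtain
\begin{equation}
\xi\cdot\tilde m-g_1-g_2\le(\|a\|+\|b\|)\,\frac{Y}{1+\tau}.
\label{dual}
\end{equation}

Next we show that $\xi\cdot m\le\xi\cdot\tilde m$. Let $d_k=\alpha h_k(x_1)+\beta h_k(x_2)-h_k(x_3)$, so that $d_0=0$ and $d_{j-1}=\tilde m-m$. In layers $k<j$ every neuron is active on $x_3$, so $d_k\ge W_kd_{k-1}$ entrywise. At the reference network $\xi=U_{j-1}(1/2,\sqrt3/2)^T$, and $\xi$ and its successive images under $W_{j-1}^T,W_{j-2}^T,\dots$ are strictly positive. This remains true nearby. Hence $\xi\cdot d_{j-1}\ge(W_{j-1}^T\xi)\cdot d_{j-2}\ge\dots\ge0$, and the left side of \eqref{dual} is at least $g_3-g_1-g_2$.

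Finally, let $\Theta\le\pi/2$ be the angle between $p$ and $q$, and $\psi$ the angle between $\tilde m$ and $q$. Then $X=\|\tilde m\|\sin\psi$, $\|\tilde m\|Y=\alpha\beta A(p,q)$ and $\tau=\sin(\Theta-\psi)/\sin\Theta\le\cos\psi$. Therefore
\[
\frac{Y^2}{(1+\tau)^2}\le\alpha\beta A(p,q)\,\frac{\tau\sqrt{1-\tau^2}}{(1+\tau)^2}\le\frac{A(p,q)}{12},
\]
because the function of $\tau$ is largest at $\tau=1/2$, where it equals $1/\sqrt{27}$. By \eqref{area}, $A(p,q)\le2^{1-j}\prod_{k<j}\|W_k\|^2$. This proves \eqref{goal}. \hfill$\square$

This landscape has local minima at $H-2$ or more distinct energies, whatever the width $n\ge2$. With one hidden layer of any width, the same data give at most $13$ positive critical values of $\Co$. Indeed, by \eqref{neuron} the value is determined by any one live neuron, through either its active set (at most seven choices) or the kink on which it lies (six choices).

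\emph{Location of minima}: Rewiring moves a critical point along a flat direction. Once these directions are accounted for, the second prediction of \cite{bzl} holds for every pair of critical points of correlation at least $\varepsilon$.

\textbf{Theorem 4.} \emph{Let $H>\ell$. Any two critical points with $\Co\ge\varepsilon$ can be moved, along paths of critical points on which $f$ does not change, to points $\w,\w'$ with}
\[
\frac{\|\w-\w'\|^2}{\|\w\|^2}\le\frac{4(\ell+1)}{H}.
\]

\emph{Proof}: The nonnegative unit vectors form a path-connected set, so continuous rewiring makes $u_\ell,\dots,u_{H-1}$ agree. Then layers $\ell+1,\dots,H-1$ agree. Each of the other $\ell+1$ layers contributes at most $4$ to the squared distance. \hfill$\square$

\emph{Width of minima}: Following \cite{bzl}, we measure width by the entropy $S=-\log\det\operatorname{Hess}\Lo$, with zero modes omitted. The first layers may lie on kinks, where there is no Hessian, so we consider the directions in $W_{\ell+1},\dots,W_H$. At fixed $n$ and $n_0$, these are all but a fraction $O(\ell/H)$ of the parameters.

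\textbf{Theorem 5.} \emph{Let $N=H-\ell-1\ge0$. Consider a critical point with $\Co=E\ge\varepsilon$, rewired so that $u_\ell,\dots,u_{H-1}$ are strictly positive. With $W_1,\dots,W_\ell$ fixed, the Hessian of $\Lo$ on the sphere has eigenvalues $0$, $E$ and $2E$, with multiplicities $N(n-1)$, $N(n-1)^2+n-1$ and $Nn$. These directions have entropy}
\[
S=-\left[N(n^2-n+1)+n-1\right]\log E-Nn\log2 .
\]

\emph{Proof}: Locally $\Co=E\,u_HW_H\cdots W_{\ell+1}u_\ell$. Decompose a perturbation of $W_k$ orthogonally as
\[
t_ku_ku_{k-1}^T+a_ku_{k-1}^T+u_kb_k^T+P_k,
\]
where $a_k\perp u_k$, $b_k\perp u_{k-1}$, $P_ku_{k-1}=0$ and $P_k^Tu_k=0$. Here $a_H$ and $P_H$ vanish, and tangency to the sphere means $\sum_kt_k=0$. The Euclidean second derivative of $\Co$ is
\[
2E\sum_{k<k'}t_kt_{k'}+2E\sum_ka_k\cdot b_{k+1}.
\]
The spherical Hessian of $\Lo$ is $E$ times the squared norm of the perturbation, minus this quantity. It equals
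\[
E\Big(\|b_{\ell+1}\|^2+\sum_{k>\ell}(2t_k^2+\|P_k\|^2)+\!\sum_{\ell<k<H}\!\|a_k-b_{k+1}\|^2\Big),
\]
from which the spectrum can be read off. \hfill$\square$

In these directions lower minima are narrower, as in the spin glass. However, $|dS/d\log E|$ is at least three quarters of the number of such directions, for any data. Measured per parameter, the energy-entropy competition in the wire does not fade with depth.

In summary, a critical point of a bias-free ReLU network with normalised correlation $\varepsilon>0$ is a network of depth at most $2\log_2(1/\varepsilon)+O(1)$ followed by a wire. For the correlation loss at fixed width, further depth neither creates nor destroys minima of correlation at least $\varepsilon$, while it can create traps of exponentially small correlation. We have not shown that gradient descent from a random initialisation avoids these traps, and our proof does not cover hidden biases. Within this setting, the question of optimisability splits into two parts: passing the correlation threshold of order $2^{-H/2}$, and a set of critical points above it, each of which already exists in a network of depth logarithmic in its inverse correlation.

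\begin{thebibliography}{99}
\bibitem{chor} A. Choromanska, M. Henaff, M. Mathieu, G. Ben Arous, and Y. LeCun, The loss surfaces of multilayer networks, AISTATS (2015).
\bibitem{abc} A. Auffinger, G. Ben Arous, and J. \v{C}ern\'y, Random matrices and complexity of spin glasses, Commun. Pure Appl. Math. \textbf{66}, 165 (2013).
\bibitem{bzl} S. Becker, Y. Zhang, and A. A. Lee, Geometry of energy landscapes and the optimizability of deep neural networks, arXiv:1808.00408.
\bibitem{open} A. Choromanska, Y. LeCun, and G. Ben Arous, Open problem: The landscape of the loss surfaces of multilayer networks, COLT (2015).
\bibitem{huang} J. Huang, B. Loureiro, and S. Sarao Mannelli, Sharp description of local minima in the loss landscape of high-dimensional two-layer ReLU neural networks, arXiv:2604.09412.
\bibitem{ji} Z. Ji and M. Telgarsky, Gradient descent aligns the layers of deep linear networks, ICLR (2019).
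\bibitem{le} T. Le and S. Jegelka, Training invariances and the low-rank phenomenon: beyond linear networks, ICLR (2022).
\bibitem{ergen} T. Ergen and M. Pilanci, Revealing the structure of deep neural networks via convex duality, ICML (2021).
\bibitem{grs} N. Golowich, A. Rakhlin, and O. Shamir, Size-independent sample complexity of neural networks, COLT (2018), arXiv:1712.06541.
\bibitem{timor} N. Timor, G. Vardi, and O. Shamir, Implicit regularization towards rank minimization in ReLU networks, ALT (2023).
\bibitem{jacot} A. Jacot, Implicit bias of large depth networks: a notion of rank for nonlinear functions, ICLR (2023); Bottleneck structure in learned features: low-dimension vs regularity tradeoff, NeurIPS (2023).
\bibitem{kumar} A. Kumar and J. Haupt, Early directional convergence in deep homogeneous neural networks for small initializations, arXiv:2403.08121.
\bibitem{bantzis} I. Bantzis, J. B. Simon, and A. Jacot, Saddle-to-saddle dynamics in deep ReLU networks: low-rank bias in the first saddle escape, arXiv:2505.21722.
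\bibitem{clarke} F. H. Clarke, \emph{Optimization and Nonsmooth Analysis} (Wiley, New York, 1983).
\bibitem{bolte} J. Bolte and E. Pauwels, Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning, Math. Program. \textbf{188}, 19 (2021).
\bibitem{du} S. S. Du, W. Hu, and J. D. Lee, Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced, NeurIPS (2018).
\end{thebibliography}

\end{document}
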